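\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\dist}{\operatorname{dist}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}

\title{A Short Proof of the Regret Bounds for\\ Opportunistic Channel Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $(\log n)^{1/3}n^{2/3}$ regret bound of Filippi, Capp\'e and Garivier for the tiling algorithm. We derive it, without case analysis, from one inequality that holds on every run: the loss of the selected policy is controlled by the width of the frontier plus the distance from the true parameter to the last confidence region. For Gilbert--Elliot channels, the mean of this distance is bounded in a few lines, with no concentration inequality for Markov chains. The original theorem is false if read literally. We prove it with its original constants, after stating two hypotheses that its proof uses tacitly and restoring terms that do not affect the rate. Examples show that these corrections are needed. In the channel models, no additional hypothesis is required.
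\end{abstract}

\section{Introduction}

A cognitive radio transmits on licensed channels during the slots that their owners leave idle. When occupancy is Markovian with known transition probabilities, good sensing policies are available \cite{LZ,ZKL}. When these probabilities are unknown, the radio has to spend some slots estimating them, and it has to decide when to stop doing so.

Filippi, Capp\'e and Garivier \cite{FCG} proposed the \emph{tiling algorithm} for this purpose. It explores until a confidence region fits inside a zone where one policy is optimal, or inside a thin frontier between such zones. Their main result, Theorem~1 of \cite{FCG}, bounds the regret at horizon $n$ by a multiple of $(\log n)^{1/3}n^{2/3}$. The proof treats separately the runs on which the region misses the parameter, those that end in a policy zone, and those that end in a frontier. To apply it to channels, the authors combine Hoeffding's inequality with its Markov chain version \cite{GO} and distinguish two ranges of time. The algorithm also appears in \cite{FCGj}, whose full text we have not consulted, so all comparisons are with \cite{FCG}. Dai et al.\ \cite{DGKZ} later analysed a different algorithm under a similar partition of the parameter space, and Garivier, Kaufmann and Lattimore \cite{GKL} studied adaptive exploration lengths for Gaussian bandits. We know of no other proof for the tiling algorithm.

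Our contribution is a proof that measures how far the confidence region is from the parameter, instead of asking whether it contains it. On every run,
\[
\text{loss per slot}\;\le\;\text{constant}\times(\text{frontier width}+\text{distance to the region}).
\]
This covers the three cases at once. The larger saving comes in the channel models. There, a single integration bounds the expected distance at all times simultaneously, and replaces the concentration argument of \cite[Appendix~C]{FCG}.

Several ingredients are borrowed. The Lipschitz comparison of two policies and the deadline for exploration come from \cite{FCG}. The division of the regret between the two phases is standard; see \cite[eq.~(2)]{GKL}. Bounding the expected error of a confidence bound, rather than its failure probability, is familiar from the analysis of the MOSS algorithm \cite{AB,GHMS}. Integrating exponential supermartingales over their parameter is the idea of the method of mixtures \cite{Robbins}.

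We do not prove the statement of \cite{FCG} word for word, because it admits counterexamples. Its proof applies a fixed-time confidence guarantee at a stopping time, identifies finite-horizon rewards with long-term averages, and treats a high-probability bound on the duration as a bound on its mean. Theorem~\ref{th:main} below repairs these three points and keeps the algorithm, the constants $c,c',c''$ and the rate.

Section~\ref{sec:model} recalls the channel model. Section~\ref{sec:TA} describes the algorithm and states the theorem, and Section~\ref{sec:appl} returns to channels. The proofs and the counterexamples are in the appendices. The whole proof of the main theorem is Appendix~\ref{app:main}.

\section{Channel Access Model}\label{sec:model}

There are $N$ independent channels of unit bandwidth. Each is a Markov chain on $\{0,1\}$, started arbitrarily at time $0$, where $1$ means idle and $0$ means occupied. A channel moves to state $1$ with probability $\alpha$ from state $0$, and with probability $\beta$ from state $1$. As in the applications of \cite{FCG}, the unknown parameter is common to all channels and satisfies
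\[
\theta=(\alpha,\beta)\in\Theta=[\eta,1-\eta]^2,\qquad 0<\eta<1/2 .
\]
In each slot $t\ge1$, the user senses some channels and sees their states. A sensed channel pays its state, and an unsensed channel pays a fixed $\lambda\in[0,1]$. Sensing has no effect on the chains.

\section{The Tiling Algorithm}\label{sec:TA}

\subsection{The Parametric POMDP Model}

The theorem concerns a general partially observed Markov decision process (POMDP), with states $X_t$, actions $A_t$ and rewards $r(X_t,A_t)$ normalized to lie in $[0,1]$. Its transitions depend on a parameter $\theta\in\Theta\subset\mathbb{R}^q$. Distances and diameters $\delta(\cdot)$ refer to the supremum norm, and $\dist(\theta,\emptyset)=\infty$.

The set $\Theta$ is partitioned into finitely many \emph{policy zones} $Z_i$. On $Z_i$, a known policy $\pi_i^*$ maximizes the long-term average reward. We write $V^i_\theta$ for the long-term average reward of $\pi_i^*$ under $\theta$. Optimality will be used only through the inequalities $V^i_\theta\le V^k_\theta$ for $\theta\in Z_k$.

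\subsection{Tiles and the Stopping Rule}

Fix a horizon $n\ge2$, a width $\epsilon=\epsilon(n)>0$ and \emph{frontier zones} $F_j(n)$. We call both the policy zones and the frontier zones \emph{tiles}. An exploration policy $\pi_0$ produces, after $t$ slots, a confidence region $\Delta_t$ that may depend on $n$. The tiling algorithm (TA) follows $\pi_0$ up to
\[
T_n=\inf\{t\ge1:\ \Delta_t\subset S\text{ for some tile }S\},
\]
and then follows any $\pi_k^*$ such that $Z_k$ meets this tile $S$. If $S=Z_i$, this forces $k=i$, so one rule includes both rules of \cite{FCG}. The number of slots spent exploring is $T=\min(T_n,n)$.

\subsection{Performance Analysis}

For a true parameter $\theta^*\in Z_i$, the regret is
\[
R_n(\theta^*)=\E_{\theta^*}^{\pi_i^*}\Big[\sum_{t=1}^n r(X_t,A_t)\Big]-\E_{\theta^*}^{\mathrm{TA}}\Big[\sum_{t=1}^n r(X_t,A_t)\Big].
\]
The first three assumptions are those of \cite{FCG}. Their constants are positive and do not depend on $n$ or $\theta$.

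\begin{assumption}\label{as:conf}
For all $\theta$, all $n\ge n_{\min}$ and each $t\le n$, under $\pi_0$,
\[
\P_\theta\big(\theta\in\Delta_t,\ \delta(\Delta_t)\le c_1\sqrt{(\log n)/t}\,\big)\ge1-c_1'n^{-1/3}.
\]
\end{assumption}

\begin{assumption}\label{as:zones}
(i) If $\delta(\Delta_t)\le c_2\epsilon$, then $\Delta_t$ lies in a tile. (ii) If $Z_k$ meets a tile $S$, then every point of $S$ is within $c_2'\epsilon$ of $Z_k$.
\end{assumption}

\begin{assumption}\label{as:lip}
Each map $\theta\mapsto V^i_\theta$ is $d_i$-Lipschitz on $\Theta$.
\end{assumption}

In \cite{FCG}, condition (ii) is stated for frontier zones only; for policy zones it is automatic. The next two assumptions are not listed in \cite{FCG}, but Appendix~A of that paper uses both. The first is asserted in its opening sentence. The second is used, with $b=0$, when the cost of exploitation is computed from long-term rewards.

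\begin{assumption}\label{as:exit}
The confidence level also holds when exploration ends: for all $\theta$ and all $n\ge n_{\min}$, $\P_\theta(T_n<n,\ \theta\notin\Delta_{T_n})\le c_1'n^{-1/3}$.
\end{assumption}

\begin{assumption}\label{as:trans}
There is $b\ge0$ such that, for all $\theta$, $k$ and $h$, if $\pi_k^*$ is started in slot $1$ or after any history of $\pi_0$, the conditional expected reward of its first $h$ slots is within $b$ of $hV^k_\theta$.
\end{assumption}

Put $d=\max_{i,k}(d_i+d_k)$ and, as in \cite{FCG}, $c=(c_1/c_2)^2$, $c'=c_2'd$ and $c''=c_1'$. The following result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:conf}--\ref{as:trans}, for all $\theta^*\in\Theta$ and $n\ge n_{\min}$,
\begin{align}
\E_{\theta^*}(T)&\le\Big\lceil c\,\frac{\log n}{\epsilon^2}\Big\rceil+c''n^{2/3},\label{eq:duration}\\
R_n(\theta^*)&\le\E_{\theta^*}(T)+c'n\epsilon+c''n^{2/3}+2b.\label{eq:regret}
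\end{align}
Up to rounding, the resulting regret bound is smallest at $\epsilon=\big(2c\log n/(c'n)\big)^{1/3}$. For this width, $R_n(\theta^*)\le C(\log n)^{1/3}n^{2/3}$, with $C$ independent of $n$ and $\theta^*$.
\end{theorem}

The statement printed in \cite{FCG} has $T_n$ in place of $T$. It omits the rounding and the last term of \eqref{eq:duration}, as well as the term $2b$ of \eqref{eq:regret}. With its convention $b=0$, inequality \eqref{eq:regret} gives exactly its regret inequality. Appendix~\ref{app:examples} shows that neither additional term can be removed, and that the rate itself fails if either Assumption~\ref{as:exit} or Assumption~\ref{as:trans} is dropped.

\section{Application to Channel Access}\label{sec:appl}

In the two models treated in \cite{FCG}, our argument bypasses Assumptions~\ref{as:conf} and~\ref{as:exit}, and Assumption~\ref{as:trans} can be proved. Assumptions~\ref{as:zones} and~\ref{as:lip} concern the planning problem. They are discussed in \cite[Section~4]{FCG} and remain hypotheses here.

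\subsection{One Channel Model}

Let $N=1$. One candidate policy never senses. The others are indexed by integers $k_0,k_1\ge1$: they begin by sensing and, after seeing $y$, sense again $k_y$ slots later. Infinitely many zones cause no difficulty in our proofs, provided that Assumption~\ref{as:lip} holds with $d=\sup_{i,k}(d_i+d_k)$ finite.

The policy $\pi_0$ senses in every slot. Let $N_t^x$ be the number of transitions from state $x$ observed by time $t$, and let $\hat\alpha_t,\hat\beta_t$ be the empirical transition frequencies. We use the rectangle of \cite{FCG},
\[
\Big[\hat\alpha_t\pm\sqrt{\tfrac{\log n}{6N_t^0}}\Big]\times\Big[\hat\beta_t\pm\sqrt{\tfrac{\log n}{6N_t^1}}\Big],
\]
where a side with zero count is the whole line. So that it can be compared with the tiles, $\Delta_t$ is its coordinatewise projection onto $\Theta$.

\begin{theorem}\label{th:channel}
In this model, Assumption~\ref{as:trans} holds with $b=2/\eta^2$. Under Assumptions~\ref{as:zones} and~\ref{as:lip} alone, for all $\theta^*\in\Theta$ and $n\ge2$,
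\[
\E_{\theta^*}(T_n)\le\frac2\eta\Big\lceil\frac{2\log n}{3c_2^2\epsilon^2}\Big\rceil,\qquad
R_n(\theta^*)\le\E_{\theta^*}(T_n)+c'n\epsilon+2d\,n^{2/3}+2b .
\]
\end{theorem}

The width $\epsilon=((\log n)/n)^{1/3}$ again gives the rate $(\log n)^{1/3}n^{2/3}$. Here the duration bound has the form announced in \cite{FCG}, up to rounding, and no threshold $n_{\min}$ is needed. The two inequalities are proved in Appendix~\ref{app:channel}, and the value of $b$ in Appendix~\ref{app:trans}.

\subsection{Stochastically Identical Channels Case}

Now $M$ of the $N$ channels are sensed in each slot, $\lambda=0$, and rewards are divided by $M$. The candidates are the two myopic policies \cite{LZ,ZKL}. Each keeps the channels in a list and senses the first $M$. The policy $\pi_+$ then moves those found idle to the front and those found occupied to the back. The policy $\pi_-$ does the opposite, and also reverses the order of the unsensed channels.

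Let $\pi_0$ sense a fixed set of channels, and build $\Delta_t$ as above from one of them. Then Theorem~\ref{th:channel} holds with $b=(2\eta)^{-N}$. Appendix~\ref{app:channel} applies unchanged, and $b$ is computed in Appendix~\ref{app:trans}.

\section{Conclusion}

The regret of the tiling algorithm is governed by the time spent exploring, the width of the frontier, and the distance from the parameter to the last confidence region. Keeping this distance in the bound removes the case analysis. For channels, it also shows that the original confidence rectangles, although calibrated for a fixed sample size, need no widening to be used at a stopping time.

\appendix

\section{Appendix: Proof of Theorem~\ref{th:main}}\label{app:main}

Let $\theta^*\in Z_i$. If $T<n$, let $\pi_k^*$ be the selected policy, and put $G=V^i_{\theta^*}-V^k_{\theta^*}\in[0,1]$ and $D=\dist(\theta^*,\Delta_T)$. If $T=n$, put $G=D=0$.

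The function $V^i-V^k$ is $d$-Lipschitz and nonpositive on $Z_k$, and every point of $\Delta_T$ is within $c_2'\epsilon$ of $Z_k$. Hence
\begin{equation}\label{eq:key}
G\le d\,(c_2'\epsilon+D)=c'\epsilon+dD .
\end{equation}
By Assumption~\ref{as:trans}, the expected reward of $\pi_i^*$ is at most $nV^i_{\theta^*}+b$, and that of the algorithm is at least $\E[(n-T)(V^i_{\theta^*}-G)]-b$. The difference is at most $\E(T)+n\E(G)+2b$. With \eqref{eq:key} and $G\le1$, this gives
\begin{equation}\label{eq:master}
R_n(\theta^*)\le\E(T)+c'n\epsilon+n\,\E[\min(1,dD)]+2b .
\end{equation}
Assumption~\ref{as:exit} implies $\P(D>0)\le c''n^{-1/3}$, and \eqref{eq:regret} follows.

Let $m=\lceil c(\log n)/\epsilon^2\rceil$. If $T>m$, then $m<n$ and $\Delta_m$ lies in no tile, so $\delta(\Delta_m)>c_2\epsilon\ge c_1\sqrt{(\log n)/m}$. By Assumption~\ref{as:conf}, this has probability at most $c''n^{-1/3}$. Since $\E(T)\le m+n\P(T>m)$, we obtain \eqref{eq:duration}.

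Finally, the convex function $\epsilon\mapsto c(\log n)/\epsilon^2+c'n\epsilon$ has zero derivative at the stated width. There, \eqref{eq:duration} and \eqref{eq:regret} give
\[
R_n(\theta^*)\le3\big(c\,c'^2/4\big)^{1/3}(\log n)^{1/3}n^{2/3}+2c''n^{2/3}+2b+1 .\qquad\square
\]

\section{Appendix: Proof of Theorem~\ref{th:channel}}\label{app:channel}

We use two classical facts. Hoeffding's lemma \cite{Hoeffding} states that $\E e^{a(\xi-\E\xi)}\le e^{a^2/8}$ for every real $a$ and every random variable $\xi$ with values in $[0,1]$. Ville's inequality \cite{Ville} states that a nonnegative supermartingale with $W_0=1$ satisfies $\P(\sup_sW_s\ge x)\le1/x$ for $x>0$.

\begin{lemma}\label{lem:miss}
Let $\bar\xi_s$ be the average of the first $s$ terms of an i.i.d.\ sequence in $[0,1]$ with mean $\mu$. For every $L>0$,
\[
\E\Big[\sup_{s\ge1}\Big(|\bar\xi_s-\mu|-\sqrt{L/(2s)}\Big)_+\Big]\le e^{-L}.
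\]
\end{lemma}

\begin{proof}
For each $u$, the process $W_s(u)=\exp\{4su(\bar\xi_s-\mu)-2su^2\}$ is a supermartingale started at $1$. By Ville's inequality and Fubini's theorem, the set
\[
H=\{u\in[-\mu,1-\mu]:\ \textstyle\sup_sW_s(u)\ge e^L\}
\]
has expected Lebesgue measure at most $e^{-L}$. If $u$ lies between $0$ and $\bar\xi_s-\mu$, and $|u|\ge\sqrt{L/(2s)}$, then $W_s(u)\ge e^{2su^2}\ge e^L$, so $u\in H$. The measure of $H$ is therefore at least the supremum in the statement.
\end{proof}

\emph{Regret.} By the strong Markov property, the states that follow the successive visits to $0$ are i.i.d.\ with mean $\alpha$, and $\hat\alpha_t$ is the average of the first $N_t^0$ of them. The same holds for state $1$ and $\beta$. Projection onto $\Theta$ increases neither distances to $\theta^*$ nor diameters. Applying Lemma~\ref{lem:miss} to each coordinate with $L=(\log n)/3$ thus gives $\E(D)\le2n^{-1/3}$. Insert this in \eqref{eq:master}, which was derived from Assumptions~\ref{as:zones}, \ref{as:lip} and~\ref{as:trans} only.

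\emph{Duration.} We have $\delta(\Delta_t)\le c_2\epsilon$ once both counts reach $s=\lceil2\log n/(3c_2^2\epsilon^2)\rceil$. Let $\sigma_x$ be the slot of the $s$-th visit to $x$. Whatever the past, the next state is $x$ with probability at least $\eta$, so $\E(\sigma_x)\le s/\eta$. Since $T_n\le\max(\sigma_0,\sigma_1)+1\le\sigma_0+\sigma_1$, we get $\E(T_n)\le2s/\eta$. \hfill$\square$

\section{Appendix: Finite-Horizon Rewards of the Sensing Policies}\label{app:trans}

We check Assumption~\ref{as:trans} for an arbitrary initial law of the channels, which covers any exploration history.

\emph{One channel.} The policy that never senses has constant reward. Under the policy $(k_0,k_1)$, the sensing outcomes $O_1,O_2,\dots$ form a Markov chain with $p_y=\P(O_{j+1}=1\mid O_j=y)\in[\eta,1-\eta]$. Its stationary weights $\mu_0,\mu_1$ are therefore at least $\eta$. Put
\[
V=\lambda+\frac{\mu_1-\lambda}{\mu_0k_0+\mu_1k_1},\qquad\text{so that}\qquad k_y|V-\lambda|\le1/\eta .
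\]
Over a cycle made of a sensing with outcome $y$ and the wait that follows it, the sum of $r-V$ is $e_y=y-\lambda+k_y(\lambda-V)$. Both $e_y$ and $y-p_y$ have mean zero under $\mu$, and $y$ takes only two values. Hence $e_y=a(y-p_y)$ for a constant $a$, and $|a|\le(1+1/\eta)/\eta$.

Let $J\le h$ be the number of cycles begun in the first $h$ slots. The event $\{J\ge j\}$ is determined by $O_1,\dots,O_{j-1}$, so
\[
\E\sum_{j=1}^Je_{O_j}=a\,\E\sum_{j=1}^J(O_j-O_{j+1})=a\,\E(O_1-O_{J+1}).
\]
The waiting slots of the last cycle that fall after slot $h$ contribute at most $1/\eta$ in absolute value. The expected reward of $h$ slots is thus within $|a|+1/\eta\le2/\eta^2$ of $hV$. In particular, $V$ is the long-term reward.

\emph{Identical channels.} We use the ordered chain of \cite{ZKL}, as does \cite[Lemma~2]{DGKZ}. Under $\pi_+$ or $\pi_-$, the vector of channel states, read in the order of the list, determines both the reward and the rearrangement of the list. This vector is therefore a Markov chain on $\{0,1\}^N$, and all its transition probabilities are at least $\eta^N$. It can be coupled with a stationary copy with success probability at least $(2\eta)^N$ at each step. The total difference in expected reward is then at most $\sum_{t\ge0}(1-(2\eta)^N)^t=(2\eta)^{-N}$.

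\section{Appendix: Necessity of the Corrections}\label{app:examples}

Take $\Theta=\{1,2\}$, $Z_i=\{i\}$, any width $\epsilon<1$, and no frontier zones. From slot $1$ on, the state is $(\theta,U)$ and is observed. Here $U$ is an integer drawn once, with $\P(U\ge u)=1/u$ for $u=1,2,\dots$ An action $a\in\{0,1,2\}$ pays $1$ if $a=\theta$, and $0$ otherwise. The policy $\pi_0$ always plays $0$, and $\pi_i^*$ always plays $i$. In each of the following variants, Assumptions~\ref{as:conf}--\ref{as:lip} hold with $c_1=c_1'=c_2=c_2'=d_i=1$.

\emph{The last term of \eqref{eq:duration}.} For all $t$, let $\Delta_t=\Theta$ if $U\ge n^{1/3}$, and $\Delta_t=\{\theta\}$ otherwise. All five assumptions hold. Yet $\E(T_n)=\infty$ and $\E(T)\ge n/\lceil n^{1/3}\rceil\sim n^{2/3}$. For $\epsilon=1/2$, the bound printed in \cite{FCG} is $4\log n$.

\emph{Assumption~\ref{as:exit}.} Put $\ell=\lfloor\log n\rfloor$ and $u=\lceil n^{1/6}\rceil$. For $t\le\ell$, let $\Delta_t=\{3-\theta\}$ if $U=u+t$, and $\Delta_t=\Theta$ otherwise. For $t>\ell$, let $\Delta_t=\{\theta\}$. Assumption~\ref{as:conf} holds because $\P(U=u+t)\le n^{-1/3}$, and because $\delta(\Theta)\le\sqrt{(\log n)/t}$ for $t\le\ell$. Assumption~\ref{as:trans} holds with $b=0$. When $u<U\le u+\ell$, the algorithm selects the wrong policy and earns nothing. Hence
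\[
R_n\ge\frac{n\ell}{(u+1)(u+\ell+1)}\sim n^{2/3}\log n ,
\]
which eventually exceeds every multiple of $(\log n)^{1/3}n^{2/3}$.

\emph{Assumption~\ref{as:trans} and the term $2b$.} Let $\Delta_t=\{\theta\}$, and enlarge the state so that action $0$ cancels all later rewards. The values $V^i_\theta$ are unchanged, since $\pi_i^*$ never plays $0$. Assumptions~\ref{as:conf}--\ref{as:exit} hold and $T_n=1$, but $R_n=n$. If action $0$ cancels only the next $b$ rewards, then Assumption~\ref{as:trans} holds with this $b$, and $R_n\ge\min(b,n)$. A term of order $b$ is therefore needed.

\end{document}
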